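\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{Generalization without uniform mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maurer proposed generalization bounds for $\varphi$-mixing processes in which distances along the sample path replace the complexity of the loss class. We extend these bounds to $\beta$-mixing processes on general spaces, to $\alpha$-mixing processes on Hilbert spaces of any dimension, and to recurrent processes which do not mix at all. In each case the largest training loss can be replaced by an average. The $\alpha$-mixing coefficient enters with a power of the sample size, whose exponent we determine up to a constant factor in its second-order term, and we show that no such result holds on general metric spaces. We also show that the purely additive dependence on the mixing time stated in the original theorem is false. In our bounds the mixing time multiplies only the confidence term, where it is unavoidable.
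\end{abstract}

\section{Introduction}

When a hypothesis is trained on a single trajectory of a stationary process, one would like to certify its risk under the invariant distribution from that same trajectory. The classical technique cuts the path into nearly independent blocks (\cite{Yu}, \cite{Mohri}). More recent ones convert regret bounds for online learning into risk bounds (\cite{Agarwal}, \cite{Abeles}). If observations $\tau$ steps apart are nearly independent, then blocking, and likewise the general delayed-feedback conversion of \cite{Abeles}, evaluates the complexity of the class at the sample size $n/\tau$. These methods assume $\beta$-mixing or a uniform control of conditional expectations.

Maurer \cite{Maurer23} suggested measuring complexity on the path itself, through the statistic
\[
G=\frac{1}{n-\tau}\sum_{k=\tau+1}^{n}\min_{1\le i\le k-\tau}d(X_k,X_i).
\]
For $L$-Lipschitz losses his main theorem bounds the risk by the largest training loss, plus $2LG$, plus terms of order $\varphi(\tau)$ and $\ln(1/\delta)/(n-\tau)$. Among its limitations he lists the need for $\varphi$-mixing, rather than $\alpha$- or $\beta$-mixing, and the need for a very small training loss at almost every sample point. There is also an error in the proof, and the theorem is false for large $\tau$. The last term has to be multiplied by $\tau$, whatever statistic is used (Section \ref{sec:lower}).

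The error can be repaired by a standard argument. The main purpose of this paper is to remove the two limitations. The harder case is $\alpha$-mixing, under which the conditional law of a future observation can remain singular to the invariant law at every lag, so that no coupling in total variation is available.

To give the simplest instance of our result, let $\F$ be the class of $L$-Lipschitz functions from a separable Hilbert space to $[0,1]$, let $\epsilon>0$ and put $q=1/2+4/\epsilon^2$. Then with probability at least $1-\delta$ all $f\in\F$ satisfy
\[
\E[f(X)]\le\max_{i\le n-\tau}f(X_i)+(1+\epsilon)\left(2LG+10\Big(\frac{n^{q}\alpha(\tau)}{\delta}\Big)^{\frac{1}{1+q}}+\frac{1.3\,\tau\ln(1/\delta)}{n-\tau}\right).
\]
Here $X$ is drawn from the invariant law, independently of the path. Neither a dimension nor a covering number appears. For $\epsilon\ge1$ the form $1/2+\Theta(\epsilon^{-2})$ of the exponent is optimal in the corresponding bound on the probability of excessive losses.

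A second instance holds on any Polish metric space. Let $n=2N+\tau-1$ and let $W$ be the Wasserstein distance between the first $N$ and the last $N$ observations. Then, with the same probability and uniformity,
\[
\E[f(X)]\le\frac2N\sum_{i=1}^{N}f(X_i)+2LW+\min\Big\{\varphi(\tau),\frac{\beta(\tau)}{\delta}\Big\}+\frac{1.3\,\tau\ln(1/\delta)}{N}.
\]
The factor $2$ can be brought arbitrarily close to $1$ at the expense of the last term. A third version replaces the mixing coefficients by a recurrence constant. It covers the randomly reset rotations which motivate \cite{Maurer23}, uniformly in their mixing time.

The closest other work concerns the missing mass. Sequential estimators for independent data in metric spaces are due to Maurer \cite{Maurer22}. For dependent data, windowed Good-Turing estimators were introduced in \cite{Wingit} and studied under exponential $\alpha$-mixing in \cite{Nakul}, and Skorski \cite{Skorski} has obtained the optimal mean squared error for Markov chains. These three papers give two-sided estimates on discrete alphabets, while we give one-sided confidence bounds on general spaces. The comparison of two subsamples is an established tool for independent data (\cite{BBL}), also in the form of a transport cost (\cite{Chuang}).

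Our contribution is thus a corrected and more general form of the main theorem of \cite{Maurer23}, under three different assumptions on the dependence, together with lower bounds which show where it cannot be improved.

\section{Notation and preliminaries}

We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\mu f=\int f\,d\mu$. The minimum of the empty set is $+\infty$. A loss class $\F$ is a set of measurable functions $f:\X\to[0,\infty)$, and $\|\F\|_\infty=\sup_{f\in\F}\sup_xf(x)$.

Throughout, $(X_i)_{i\in\mathbb Z}$ is a stationary process with marginal $\pi$ on a standard Borel space $\X$, and $X_1,\dots,X_n$ are observed. Let $\sigma_k=\sigma(X_i:i\le k)$ and let $\nu_j$ be the conditional law of $X_j$ given $\sigma_0$. With $\|\mu-\pi\|_{TV}=\sup_A|\mu(A)-\pi(A)|$ put
\begin{gather*}
\varphi(\tau)=\operatorname{ess\,sup}\|\nu_\tau-\pi\|_{TV},\qquad\beta(\tau)=\E\|\nu_\tau-\pi\|_{TV},\\
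\alpha(\tau)=\sup\big\{|\Pr(E\cap E')-\Pr E\Pr E'|:E\in\sigma(X_\tau),\ E'\in\sigma_0\big\}.
\end{gather*}
Then $\alpha\le\beta\le\varphi$. As in \cite{Maurer23} only one future observation is involved, so these coefficients are at most the customary ones.\footnote{The definitions in \cite{Maurer23} condition on the indices $i<k-\tau$, while the proof there conditions on $i\le k-\tau$. We follow the proof. We also read the minimum in part (ii) of its main theorem as extending over $i\le k-\tau$, as in its proof. Our counterexample applies under either reading.}

A \emph{cost} is a measurable function $c:\X\times\X\to[0,1]$. Let $\mathcal U_c$ be the set of functions
\begin{equation}\label{eq:envelope}
u(y)=\min\Big\{1,\ \min_i\big(v_i+c(y,x_i)\big)\Big\},
\end{equation}
formed with finitely many $x_i\in\X$ and $v_i\in[0,1]$. We call $\theta\ge0$ a \emph{recurrence constant} for $c$ if, almost surely,
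\begin{equation}\label{eq:theta}
\Big|\sum_{j=1}^{h}(\nu_ju-\pi u)\Big|\le\theta\qquad\text{for all }h\in[n]\text{ and }u\in\mathcal U_c.
\end{equation}
One can always take $\theta=\sum_{j\in[n]}\varphi(j)$, but cancellations may allow a much smaller value.

\section{Gauge pairs, transport and generalization}\label{sec:main}

The first definition is taken from \cite{Maurer23}, except that we need no condition on the zeros of $g$.

\begin{definition}
A gauge pair for $\F$ consists of a measurable $g:\X\times\X\to[0,\infty]$ and a map $\Phi:\F\times\X\to[0,\infty]$ with $f(y)\le g(y,x)+\Phi(f,x)$ for all $f\in\F$ and $x,y\in\X$.
\end{definition}

For $L$-Lipschitz losses one takes $g=Ld$ and $\Phi(f,x)=f(x)$. For nonnegative functions with $\gamma$-Lipschitz gradient on a Hilbert space one can take $g(y,x)=\gamma\|y-x\|^2$ and $\Phi(f,x)=2f(x)$. Gauge pairs for unconstrained classes are given in \cite{Maurer23}.

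Our statistic moves windows of observations onto their past, with a limit on the load that any past observation may carry.

\begin{definition}\label{def:T}
Fix integers $n>\tau\ge1$, a number $m\ge1$, a set $B\subseteq[n-\tau]$, and a nonempty family $\I$ of disjoint nonempty intervals in $\{\tau+1,\dots,n\}$, called windows. Put
\[
N=\sum_{I\in\I}|I|,\qquad J(I)=[\min I-\tau]\setminus B,\qquad J=\bigcup_{I\in\I}J(I).
\]
For a cost $c$, the transport cost of the path is
\[
T(c)=\frac1N\sum_{I\in\I}\ \min_w\ \sum_{k\in I}\Big(\sum_{i\in J(I)}w_{ki}\,c(X_k,X_i)+1-\sum_{i\in J(I)}w_{ki}\Big),
\]
where the minimum is over all $w_{ki}\ge0$ with $\sum_iw_{ki}\le1$ for each $k$ and $\sum_kw_{ki}\le|I|/m$ for each $i$.
\end{definition}

So $T(c)$ is the value of a linear program, in which mass that is not moved is charged the cost $1$. The set $B$ is kept only for comparison with \cite{Maurer23}, and is empty unless stated otherwise.

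\textbf{Example 1.} Let the windows be the singletons $\{\tau+1\},\dots,\{n\}$ and let $m=1$. Then
\[
T(c)=\frac1{n-\tau}\sum_{k=\tau+1}^n\min_{i\in[k-\tau]}c(X_k,X_i).
\]
For $c=\one\{g>t\}$ this is the statistic $G_t$ of \cite{Maurer23}. The same expression with $g$ in place of $c$ is the statistic $G$.

\textbf{Example 2.} With the same windows and an integer $m$, each minimum is replaced by the average cost of the $m$ nearest predecessors in $[k-\tau]$. Missing predecessors count as $1$.

\textbf{Example 3.} Let $n=2N+\tau-1$, let the last $N$ indices form the only window, and let $m=N$. Then $J=[N]$, and $T(c)$ is the average cost of an optimal matching between the two ends of the path.

We can now state the main result. Part (i) controls the tail of the loss and part (ii) its expectation.

\begin{theorem}\label{thm:main}
Let $(g,\Phi)$ be a gauge pair for $\F$, fix the parameters of Definition \ref{def:T}, and let $\delta\in(0,1)$, $\lambda>0$ and $C_\lambda=\lambda/(1-e^{-\lambda})$. Define $\kappa$, $C$ and $\Delta$ in any one of the following ways.
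\begin{itemize}
\item[$(\beta)$] Without further assumptions,
\[
\kappa=1,\qquad C=C_\lambda,\qquad\Delta=\min\Big\{\varphi(\tau),\frac{\beta(\tau)}\delta\Big\}+\frac{C\tau\ln(1/\delta)}{\lambda N}.
\]
\item[$(\alpha)$] If $\X$ is a Borel subset of a separable real Hilbert space and $g(y,x)=L\|y-x\|^p$ with $L>0$ and $p\ge1$, then for any $\epsilon>0$ and $q=1/2+4/\epsilon^2$,
\[
\kappa=(1+\epsilon)^p,\qquad C=C_\lambda,\qquad\Delta=10\Big(\frac{n^q\alpha(\tau)}\delta\Big)^{\frac1{1+q}}+\frac{C\tau\ln(1/\delta)}{\lambda N}.
\]
\item[$(\theta)$] If $\theta$ is a recurrence constant for the cost $c$ below,
\[
\kappa=1,\qquad C=C_\lambda+2\lambda\theta,\qquad\Delta=\frac{C\ln(2^{|\I|}/\delta)}{\lambda N}.
\]
\end{itemize}

(i) Let $t>0$ and $c=\one\{g>t\}$. With probability at least $1-\delta$, for all $f\in\F$ and $s\ge0$,
\[
\pi\{f>s+\kappa t\}\le\frac Cm\sum_{i\in J}\one\{\Phi(f,X_i)>s\}+C\,T(c)+\Delta.
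\]

(ii) Let $0<D<\infty$ and $c=\min\{1,g/D\}$. With probability at least $1-\delta$, for all $f\in\F$ and $s\ge0$ such that $\sup_xf(x)\le s+D$,
\[
\pi f\le s+\kappa\Big(\frac Cm\sum_{i\in J}\big(\Phi(f,X_i)-s\big)_++CD\,T(c)+D\Delta\Big).
\]
\end{theorem}

\textbf{Remark 1.} For $\lambda=3/2$ we have $C_\lambda<1.94$ and $C_\lambda/\lambda<1.3$. Take case $(\beta)$ with Example 1 and any $B$, and put $s=\max_{i\in J}\Phi(f,X_i)$ and $D=\min\{\|g\|_\infty,\|\F\|_\infty\}$. The sums over $J$ vanish. For $\tau=1$ we obtain both parts of Theorem 3.2 in \cite{Maurer23} with smaller constants. For $\tau>1$ we obtain them with $1.3\,\tau$ in place of $e$ in the last term. The first bound in the introduction is case $(\alpha)$ with Example 1 and $D=1$. The second is case $(\beta)$ with Example 3, $s=0$ and $D=1$.

\textbf{Remark 2.} If $\alpha(\tau)=O(\tau^{-r})$ with $r>1/2$, choose $\epsilon$ so that $q<r$, and $\tau=\lceil n^b\rceil$ with $q/r<b<1$. Then $\Delta\to0$ whenever $N$ is proportional to $n$. For exponentially $\alpha$-mixing processes any $\epsilon>0$ and a delay $\tau=O(\ln n)$ will do.

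An example is the autoregression $X_{k+1}=\rho X_k+\xi_{k+1}$ with $0<\rho<1$ and iid centered Gaussian $\xi_k$ whose covariance has infinite rank. Its transition operator contracts centered functions in $L_2(\pi)$ by the factor $\rho$, so $\alpha(\tau)\le\rho^\tau$. On the other hand, the empirical correlation between the standardized principal coordinates of $X_0$ and $X_\tau$ converges almost surely to $\rho^\tau$, while for independent copies it converges to $0$. Hence $\beta(\tau)=\varphi(\tau)=1$ for all $\tau$.

\textbf{Remark 3.} The level $s$ may depend on $f$ and on the sample. If $m/C\in[|J|]$ and $s$ is the $(m/C)$-th largest of the $\Phi(f,X_i)$, then $s+\frac Cm\sum_i(\Phi(f,X_i)-s)_+$ is the average of the $m/C$ largest values, as in the formula for the conditional value at risk in \cite{RU}. So $m$ interpolates between the maximum and the mean. Outliers are charged in proportion to their number and size, without the entropy penalty of the union bound in \cite{Maurer23}. Larger $m$ increases $T(c)$, and Theorem \ref{thm:lower} (iii) shows that some change of the statistic is necessary.

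\textbf{Remark 4.} In Example 3 the statistic is not much larger than the deviation it controls. If $c$ is a separable metric, Kantorovich duality gives $T(c)=\sup_u(\hat\pi_Iu-\hat\pi_Ju)$, where $u$ ranges over the $1$-Lipschitz functions into $[0,1]$ and $\hat\pi_I,\hat\pi_J$ are the two empirical measures. By stationarity and the symmetry $u\mapsto1-u$,
\[
\E\,T(c)\le2\,\E\sup_u(\pi u-\hat\pi_Ju),
\]
whatever the mixing time. For a general cost, let $A_1,\dots,A_K$ partition a set of full measure, with $c\le r$ on each $A_j\times A_j$. Matching within the cells gives $T(c)\le r+\frac12\sum_j|\hat\pi_I(A_j)-\hat\pi_J(A_j)|$. If such partitions exist for every $r>0$ and the process is ergodic, then $T(c)\to0$ in probability as $N\to\infty$.

\bigskip

The proof uses three lemmas, which are proved in the appendix. The first rests on the familiar decomposition into residue classes (see \cite{Agarwal}, \cite{Abeles}).

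\begin{lemma}\label{lem:delay}
For $k$ in a set of $N$ integers let $R_k\in[0,1]$ be $\sigma_k$-measurable, and let $P_k=\E[R_k|\sigma_{k-\tau}]$. For every event $E$ with $\Pr E\ge\delta$,
\[
\E\Big[\frac1N\sum_k(P_k-C_\lambda R_k)\,\Big|\,E\Big]\le\frac{C_\lambda\tau\ln(1/\delta)}{\lambda N}.
\]
\end{lemma}

The second is a multiplicative variant of the Poisson equation method of \cite{Glynn}.

\begin{lemma}\label{lem:recurrence}
Let $I=\{k_0+1,\dots,k_1\}$, let $R_k\in[0,1]$ be $\sigma_k$-measurable for $k\in I$, and let $M\in[0,1]$ be $\sigma_{k_0}$-measurable. Suppose that $|\sum_{j=k+1}^{k_1}(\E[R_j|\sigma_k]-M)|\le\theta$ almost surely for $k_0\le k<k_1$. Then, with $C=C_\lambda+2\lambda\theta$,
\[
\E\Big[\exp\Big(\frac\lambda C\sum_{k\in I}(M-CR_k)\Big)\,\Big|\,\sigma_{k_0}\Big]\le2.
\]
\end{lemma}

The third is the main new ingredient. By definition, $\alpha$ controls the conditional probability of a fixed set. We need to control a union of balls which is itself chosen by the past.

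\begin{lemma}\label{lem:decoupling}
Let $Y$ be a random element of a separable real Hilbert space, with law $\pi$ and conditional law $\nu$ given a $\sigma$-field $\mathcal G$. Suppose that $|\Pr(E\cap E')-\Pr E\Pr E'|\le\alpha$ for all $E\in\sigma(Y)$ and $E'\in\mathcal G$. Let $r,\epsilon>0$, $\eta\in(0,1)$ and $q=1/2+4/\epsilon^2$. Let $U$ be a union of at most $n$ closed balls of radii at most $r$, whose number, centers and radii are $\mathcal G$-measurable, and let $U^+$ be obtained by increasing every radius by $\epsilon r$. Then
\[
\E\big(\nu(U)-\pi(U^+)-2\eta\big)_+\le8\,(n/\eta)^q\,\alpha.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S=\{0,1\}$ in part (i) and $S=[0,1]$ in part (ii). For $J'\subseteq J$ and $v\in S^{J'}$ let $u_v$ be the function (\ref{eq:envelope}) with the points $X_i$, $i\in J'$. In part (i) define $\tilde u_v$ in the same way, with the cost $\one\{g>\kappa t\}$. In part (ii) put $\tilde u_v=u_v/\kappa$. In both parts $\tilde u_v=u_v$ if $\kappa=1$. Let
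\[
V(J')=\max_{v\in S^{J'}}\Big(\pi\tilde u_v-\frac Cm\sum_{i\in J'}v_i\Big).
\]

It suffices to show that
\begin{equation}\label{eq:V}
\Pr\{V(J)>C\,T(c)+\Delta\}\le\delta.
\end{equation}
Indeed, in part (i) the choice $v_i=\one\{\Phi(f,X_i)>s\}$ gives $\one\{f>s+\kappa t\}\le\tilde u_v$, by the gauge inequality. In part (ii) the choice $v_i=\min\{1,(\Phi(f,X_i)-s)_+/D\}$ gives $f\le s+Du_v=s+\kappa D\tilde u_v$, by the gauge inequality and $f\le s+D$. In both cases the conclusion follows from $\pi\tilde u_v\le V(J)+\frac Cm\sum_iv_i$.

For each window $I$ let $v^I$ attain the maximum in $V(J(I))$. The objective is continuous on a compact set and measurable in the sample, so $v^I$ can be chosen as a measurable function of $(X_i)_{i\in J(I)}$ (\cite{AB}, Theorem 18.19). For $k\in I$ put
\[
u_k=u_{v^I},\qquad\tilde u_k=\tilde u_{v^I},\qquad R_k=u_k(X_k).
\]
The functions $u_k$ and $\tilde u_k$ are determined by $\sigma_{\min I-\tau}\subseteq\sigma_{k-\tau}$. For any $w$ admissible in Definition \ref{def:T},
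\[
R_k\le\sum_iw_{ki}\big(v_i^I+c(X_k,X_i)\big)+1-\sum_iw_{ki}.
\]
Summing over $k$ and using $\sum_kw_{ki}\le|I|/m$, we get
\[
\frac1N\sum_kR_k\le T(c)+\sum_{I\in\I}\frac{|I|}{Nm}\sum_{i\in J(I)}v^I_i.
\]
Restricting $v$ to a smaller index set does not decrease $\tilde u_v$ and does not increase $\sum_iv_i$. Hence $V(J)\le V(J(I))$ for every $I$, and
\[
V(J)\le\sum_{I\in\I}\frac{|I|}NV(J(I))\le C\,T(c)+Z,\qquad\text{where }Z=\frac1N\sum_k(\pi\tilde u_k-CR_k).
\]
So (\ref{eq:V}) follows once we show that $\Pr\{Z>\Delta\}\le\delta$.

\emph{Case $(\theta)$.} By (\ref{eq:theta}) and stationarity, Lemma \ref{lem:recurrence} applies to each window with $M=\pi u_{v^I}$. Conditioning successively, from the last window to the first, gives $\E\exp(\lambda NZ/C)\le2^{|\I|}$. Markov's inequality gives the claim.

In the other two cases suppose that $E=\{Z>\Delta\}$ has probability at least $\delta$. Then $\E[Z|E]>\Delta$. Put $P_k=\E[R_k|\sigma_{k-\tau}]$. By Lemma \ref{lem:delay} we reach a contradiction if we show, for each $k$, that $\E[\pi\tilde u_k-P_k|E]$ is at most the first term of $\Delta$. Fix $k$ and let $\nu$ be the conditional law of $X_k$ given $\sigma_{k-\tau}$, so that $P_k=\nu u_k$.

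\emph{Case $(\beta)$.} Here $\pi\tilde u_k-P_k\le\|\nu-\pi\|_{TV}$. This nonnegative variable is at most $\varphi(\tau)$ and has mean $\beta(\tau)$. Its mean given $E$ is therefore at most $\min\{\varphi(\tau),\beta(\tau)/\delta\}$.

\emph{Case $(\alpha)$.} We claim that for all $\eta>0$
\begin{equation}\label{eq:bias}
\E(\pi\tilde u_k-P_k-2\eta)_+\le8(n/\eta)^q\alpha(\tau).
\end{equation}
This is trivial for $\eta\ge1$, so let $\eta<1$, and write $v=v^I$ for the window containing $k$.

In part (i) let $U$ be the union of the balls of radius $r=(t/L)^{1/p}$ about those $X_i$ with $v_i=0$. Then $\pi\tilde u_k-P_k=\nu(U)-\pi(U^+)$, and (\ref{eq:bias}) is Lemma \ref{lem:decoupling}.

In part (ii) let $z\in(0,1)$. Within $\X$, the set $\{u_k\le z\}$ is the union $U_z$ of the balls of radii $r_i=(D(z-v_i)/L)^{1/p}$ about those $X_i$ with $v_i\le z$. These radii are at most $r=(Dz/L)^{1/p}$. The triangle inequality for the $p$-norm on $\mathbb R^2$ gives
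\[
\Big(v_i+\frac LD(r_i+\epsilon r)^p\Big)^{1/p}\le z^{1/p}+\epsilon z^{1/p}.
\]
Thus $u_k\le\kappa z$ on $U_z^+\cap\X$, and
\[
\pi\tilde u_k-P_k=\int_0^1\big(\nu\{u_k\le z\}-\pi\{\tilde u_k\le z\}\big)\,dz\le\int_0^1\big(\nu(U_z)-\pi(U_z^+)\big)\,dz.
\]
Now (\ref{eq:bias}) follows from the convexity of the positive part and Lemma \ref{lem:decoupling}, applied for each $z$.

From (\ref{eq:bias}) we obtain $\E[\pi\tilde u_k-P_k|E]\le2\eta+8(n/\eta)^q\alpha(\tau)/\delta$. For $\eta=(n^q\alpha(\tau)/\delta)^{1/(1+q)}$ this equals $10\eta$, as required. If $\alpha(\tau)=0$, let $\eta\to0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that the terms in case $(\beta)$ are needed, and then turn to $\alpha$-mixing. Both theorems are proved in Section \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $g$ be the discrete metric, $\F$ the class of all functions into $[0,1]$, and $\Phi(f,x)=f(x)$.

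(i) For all $n>\tau$ and $\delta\in(0,1)$ there is a stationary process on $\{0,1\}$, with $(X_k)_{k\ge\tau}$ independent of $\sigma_0$, such that
\[
\Pr\{X_1=\dots=X_n=0\}=\delta\qquad\text{and}\qquad\pi\{1\}=1-\delta^{\tau/(n+\tau-1)}.
\]

(ii) For all $b,\delta\in(0,1/2]$ there is a stationary process on $\{0,1\}$ which vanishes identically with probability $\delta$, and for which $\pi\{1\}=b=\varphi(\tau)=\beta(\tau)/(2\delta)$ for every $\tau$.

(iii) For every integer $K\ge2$ there are a delay $\tau$, a stationary process on a finite set with $\varphi(\tau)=0$, and a sample-dependent $f\in\F$, such that for $n=K^2\tau$ we always have $\pi f\ge1/2$, although
\[
\E\Big[\frac1n\sum_{i=1}^nf(X_i)\Big]\le\frac1K\qquad\text{and}\qquad\E\,G\le\frac1{K-1}.
\]
\end{theorem}

Part (i) contradicts both parts of Theorem 3.2 in \cite{Maurer23}. Take $\tau=1000$, $n=2001$, $f(x)=x$ and $t=1/2$. With probability $1/8$ the training losses and the statistics $G$ and $G_t$ all vanish, while $\varphi(\tau)=0$ and the risk is $1/2$. At confidence $9/10$ the stated bound on this event is $e\ln(10)/1001<0.007$. The step that fails is the identification of $\E[R_k|\sigma_{k-1}]$ with $\E[R_k|\sigma_{k-\tau}]$.

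More generally, by (i), any upper confidence bound of level $1-\delta$ that is valid whenever $\varphi(\tau)=0$ must be at least $1-\delta^{\tau/(n+\tau-1)}$ on the zero path. On that path Theorem \ref{thm:main} with Example 1 gives
\[
\frac{\tau\ln(1/\delta)}{(1-e^{-\lambda})(n-\tau)}.
\]
For fixed $\delta$ the ratio of the two tends to $1$ as $\tau/n\to0$ and $\lambda\to\infty$. In the same way (ii) shows that $\varphi(\tau)$ cannot be reduced, and that $\beta(\tau)/\delta$ is optimal up to a factor $2$. By (iii) the statistic $G$ cannot be combined with the mean training loss, with any constants independent of $\tau$.

\begin{theorem}\label{thm:loweralpha}
(i) Let $\epsilon>0$ and $q'=\frac12+\frac1{50(1+\epsilon)^2}$. There is a sequence of stationary, exponentially $\varphi$-mixing processes on finite subsets of Euclidean spaces, with sample sizes $n\to\infty$ and radii $t>0$, such that for $g(y,x)=\|y-x\|$ and $\tau=1$
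\[
n^{q'}\alpha(1)\to0,\qquad\E\,G_t\to0,\qquad\pi\Big\{y:\min_{i\in[n]}\|y-X_i\|>(1+\epsilon)t\Big\}\to1.
\]
The last convergence is uniform in the path.

(ii) For every $n$ and $\gamma\in(0,1)$ there is a stationary reversible Markov chain on a finite metric space of diameter $1$, with $\alpha(\tau)\le\gamma^\tau$ for all $\tau$, such that almost surely $\{X_1,\dots,X_n\}$ has diameter at most $\gamma$, while the points at distance $1$ from it have mass at least $1-\gamma$.
\end{theorem}

In both parts consider the distance to the sample, a $1$-Lipschitz loss with zero training error. By (i), case $(\alpha)$ of Theorem \ref{thm:main} (i) becomes false if $q$ is replaced by $q'$, however the constants are enlarged. The best exponent therefore lies between
\[
\frac12+\frac1{50(1+\epsilon)^2}\qquad\text{and}\qquad\frac12+\frac4{\epsilon^2}.
\]
By (ii), case $(\alpha)$ fails on general metric spaces, even if $\kappa$ and $C$ are enlarged and $n^q$ is replaced by an arbitrary function of $n$.

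\section{Recurrence}

The process in Theorem \ref{thm:lower} (i) has a rare state in which it lingers for $\tau$ steps. A small recurrence constant excludes such behavior. With $\lambda=1/(1+2\theta)$ and the inequality $C_\lambda\le1+\lambda$, case $(\theta)$ gives
\begin{equation}\label{eq:rec}
C\le2,\qquad\Delta\le\frac{(2+4\theta)\ln(2^{|\I|}/\delta)}N.
\end{equation}
No delay is needed, so we may take $\tau=1$ and the second half of the path as the only window.

A Markov chain with total variation mixing time $t_{\rm mix}$ has $\varphi(j)\le2^{-\lfloor j/t_{\rm mix}\rfloor}$ (\cite{Levin}, Section 4.5). So $\theta=2t_{\rm mix}$ is admissible, and $\Delta=O(t_{\rm mix}\ln(2/\delta)/n)$. There is no additive mixing coefficient and no factor $\ln n$ from making it small.

The constant $\theta$ can also be far below the mixing time. Following \cite{Maurer23}, let a particle advance by one step on a cycle of $K$ states, except that with probability $\rho$ it is reset to a uniform state. The mixing time is of order $1/\rho$, and
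\[
\nu_ju-\pi u=(1-\rho)^j\big(u(X_0+j)-\pi u\big).
\]
For $u$ with values in $[0,1]$, the sum of $u-\pi u$ over the cycle is zero, and over an arc of $h<K$ states it has modulus at most $h(1-h/K)\le K/4$. By Abel summation the decreasing weights $(1-\rho)^j$ preserve this bound. So $\theta=K/4$ is admissible for every $\rho\in[0,1]$. With the discrete metric and $m=1$ we have $T(c)=0$ once the first half of the path has visited every state. We then recover the order $K/n$ asserted in \cite{Maurer23} for this example, and it holds even when $n$ is much smaller than the mixing time.

Now replace the cycle by the rotation of $\mathbb R/\mathbb Z$ through an irrational angle $\zeta$ with bounded partial quotients, and let $c$ be $L$-Lipschitz in its first argument. Every $u\in\mathcal U_c$ has total variation at most $L$. By Koksma's inequality,
\[
\Big|\sum_{j=1}^h\big(u(x+j\zeta)-\pi u\big)\Big|\le L\,hD_h,
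\]
where $D_h$ is the discrepancy of $(j\zeta)_{j\in[h]}$, and $hD_h=O(\ln(h+1))$ (\cite{KN}, Chapter 2, Theorems 5.1 and 3.4). Abel summation gives $\theta=O(L\ln n)$, again uniformly in $\rho$. This includes the deterministic rotation $\rho=0$, which is not even $\alpha$-mixing.

\section{Conclusion and limitations}

We have shown that generalization bounds based on gauge pairs
\begin{itemize}
\item hold under $\beta$-mixing, and under a recurrence condition without any mixing,
\item hold under $\alpha$-mixing in Hilbert spaces, independently of the dimension,
\item can use the mean training loss in place of the maximum, and
\item need the mixing time as a factor of the confidence term, but not of the empirical complexity.
\end{itemize}
Some limitations remain.
\begin{itemize}
\item The transport cost is small only if the path returns close to its past. In practice this means data of low intrinsic dimension.
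\item A bound on a mixing coefficient or a recurrence constant has to be supplied.
\item The optimal exponent $q$ is not determined as $\epsilon\to0$. Its lower bound concerns the coefficient $\alpha$ of \cite{Maurer23}, and a smaller exponent may be possible for the customary coefficient, which involves the entire future.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Abeles} B.~Ab\'el\`es, E.~Clerico and G.~Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.

\bibitem{Agarwal} A.~Agarwal and J.~C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Transactions on Information Theory}, 59:573--587, 2013.

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Third edition, Springer, 2006.

\bibitem{ALRW} A.~Andoni, T.~Laarhoven, I.~Razenshteyn and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.

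\bibitem{BBL} P.~L. Bartlett, S.~Boucheron and G.~Lugosi. Model selection and error estimation. \emph{Machine Learning}, 48:85--113, 2002.

\bibitem{Bradley} R.~C. Bradley. Approximation theorems for strongly mixing random variables. \emph{Michigan Mathematical Journal}, 30:69--81, 1983.

\bibitem{Christiani} T.~Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In \emph{SODA}, 2017.

\bibitem{Chuang} C.-Y. Chuang, Y.~Mroueh, K.~Greenewald, A.~Torralba and S.~Jegelka. Measuring generalization with optimal transport. In \emph{NeurIPS}, 2021.

\bibitem{DP} H.~Dehling and W.~Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability}, 10:689--701, 1982.

\bibitem{Glynn} P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statistics \& Probability Letters}, 56:143--146, 2002.

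\bibitem{Khot} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Mathematische Annalen}, 334:821--852, 2006.

\bibitem{Krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30, 1979.

\bibitem{KN} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem{Levin} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, American Mathematical Society, 2017.

\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem{Maurer22} A.~Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

\bibitem{Maurer23} A.~Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.

\bibitem{Mohri} M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. In \emph{NIPS}, 2008.

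\bibitem{Nakul} M.~Nakul, V.~Muthukumar and A.~Pananjady. Estimating stationary mass, frequency by frequency. arXiv:2503.12808, 2025.

\bibitem{Wingit} A.~Pananjady, V.~Muthukumar and A.~Thangaraj. Just Wing It: near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819, 2024.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--41, 2000.

\bibitem{Skorski} M.~Skorski. Leave-Window-Out: optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443, 2026.

\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22:94--116, 1994.

\end{thebibliography}

\appendix

\section{Remaining proofs}

\subsection{Two martingale lemmas}

Put $a=1-e^{-\lambda}=\lambda/C_\lambda$. By convexity, $e^{-\lambda x}\le1-ax$ for $x\in[0,1]$.

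\begin{proof}[Proof of Lemma \ref{lem:delay}]
We have $\E[e^{-\lambda R_k}|\sigma_{k-\tau}]\le1-aP_k\le e^{-aP_k}$. For $j\in[\tau]$ let $S_j$ be the sum of $aP_k-\lambda R_k$ over the indices $k\equiv j\pmod\tau$. The terms of this sum that precede the index $k$ are $\sigma_{k-\tau}$-measurable, so successive conditioning gives $\E e^{S_j}\le1$. By convexity, $\bar S=\tau^{-1}\sum_jS_j$ also satisfies $\E e^{\bar S}\le1$. Jensen's inequality now gives
\[
\E[\bar S|E]\le\ln\E[e^{\bar S}|E]\le\ln(1/\delta).
\]
Multiply by $C_\lambda\tau/(\lambda N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recurrence}]
For $k_0\le k\le k_1$ define
\[
H_k=\frac1a+\theta-\sum_{j=k+1}^{k_1}\big(\E[R_j|\sigma_k]-M\big).
\]
Then $1/a\le H_k\le1/a+2\theta=C/\lambda$, and $\E[H_k-R_k|\sigma_{k-1}]=H_{k-1}-M$ for $k\in I$. Since $aH_k\ge1$,
\[
e^{-\lambda R_k}H_k\le(1-aR_k)H_k\le H_k-R_k.
\]
Therefore
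\[
\E[e^{-\lambda R_k}H_k|\sigma_{k-1}]\le H_{k-1}-M\le H_{k-1}(1-\lambda M/C)\le H_{k-1}e^{-\lambda M/C}.
\]
So $H_k\exp\big(\frac\lambda C\sum_{j=k_0+1}^k(M-CR_j)\big)$ is a supermartingale. The lemma follows, because $H_{k_1}=1/a+\theta$ is constant and $H_{k_0}\le2H_{k_1}$.
\end{proof}

\subsection{Decoupling in Hilbert space}

We approximate the indicator of $U$ by an inner product of two vectors of controlled length, one depending only on the argument and the other only on $\mathcal G$. The construction is modelled on the asymmetric Gaussian filters used in near neighbor search (\cite{ALRW}, \cite{Christiani}). The covariance inequality in the last step is, up to the constant, due to Dehling and Philipp \cite{DP}. For variables with finitely many values, the square root of their number already appears in Bradley's coupling \cite{Bradley}.

\begin{proof}[Proof of Lemma \ref{lem:decoupling}]
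Put $a=\sqrt{\ln(1/\eta)}$ and $b=\sqrt{\ln(n/\eta)}$, so that $0<a\le b$. After rescaling the norm we may assume that $\epsilon r=2b$. Let $x_i$ and $r_i$ be the centers and radii of the balls.

On an auxiliary probability space $(\Omega',\gamma)$ let $W$ be an isonormal Gaussian process. That is, $W$ is linear, and $W(x)$ is centered normal with variance $\|x\|^2$. The functions $\ell_x=\exp(\sqrt2\,W(x)-\|x\|^2)$ satisfy $\int\ell_x\,d\gamma=1$ and
\begin{equation}\label{eq:renyi}
\int\ell_y^{1-s}\ell_x^{s}\,d\gamma=\exp\big(-s(1-s)\|y-x\|^2\big)\qquad\text{for all }s\in\mathbb R.
\end{equation}
Define
\[
K_i=e^{r_i(r_i+2a)},\qquad\Lambda=\max_iK_i\ell_{x_i},\qquad F(y)=\int\min\{\ell_y,\Lambda\}\,d\gamma\in[0,1],
\]
with $\Lambda=0$ if there are no balls.

\emph{$F$ is large on $U$.} Let $\|y-x_i\|\le r_i$. If $r_i=0$, then $F(y)=1$. Otherwise put $h=a/r_i$ and use (\ref{eq:renyi}) with $s=-h$ to get
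\[
1-F(y)\le\int\ell_y\,\one\{\ell_y>K_i\ell_{x_i}\}\,d\gamma\le K_i^{-h}e^{h(1+h)r_i^2}=e^{-a^2}=\eta.
\]

\emph{$F$ is small outside $U^+$.} Let $y\notin U^+$. For each $i$ the distance $d=\|y-x_i\|$ exceeds $r_i+2b$, so $\ln K_i\le(d-2b)d$. With $s=b/d\in(0,1)$, (\ref{eq:renyi}) gives
\[
\int\min\{\ell_y,K_i\ell_{x_i}\}\,d\gamma\le K_i^se^{-s(1-s)d^2}\le e^{b(d-2b)-bd+b^2}=e^{-b^2}=\frac\eta n.
\]
Summing over $i$ yields $F(y)\le\eta$. We have shown that $\one U-\eta\le F\le\one U^++\eta$, and hence
\begin{equation}\label{eq:sandwich}
\nu(U)-\pi(U^+)-2\eta\le\nu F-\pi F.
\end{equation}

\emph{Factorization.} Equip $\Omega'\times(0,\infty)$ with the product of $\gamma$ and Lebesgue measure. In its $L_2$-space let
\[
\phi_y(\omega,z)=\one\{z\le\ell_y(\omega)\},\qquad\psi(\omega,z)=\one\{z\le\Lambda(\omega)\}.
\]
Then $F(y)=\langle\phi_y,\psi\rangle$ and $\|\phi_y\|=1$. The map $y\mapsto\phi_y$ does not depend on the balls, and it is continuous because $\|\phi_y-\phi_x\|^2=\int|\ell_y-\ell_x|\,d\gamma$. Moreover,
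\[
\|\psi\|^2\le\sum_iK_i\le ne^{r^2+2ra}\le ne^{a^2+2r^2}=(n/\eta)^{1+8/\epsilon^2}=(n/\eta)^{2q}.
\]
With $Q=\E[\phi_Y|\mathcal G]-\E\phi_Y$, the right hand side of (\ref{eq:sandwich}) equals $\langle Q,\psi\rangle\le(n/\eta)^q\|Q\|$. It remains to show that $\E\|Q\|\le8\alpha$.

\emph{The covariance bound.} Let $\chi=Q/\|Q\|$, with $\chi=0$ where $Q=0$. This vector is $\mathcal G$-measurable, so
\[
\E\|Q\|=\E\langle\phi_Y,\chi\rangle-\langle\E\phi_Y,\E\chi\rangle.
\]
By approximation it suffices to bound the right hand side when $\phi_Y$ and $\chi$ are replaced by simple functions with values $\phi_i$ and $\chi_j$ in the unit ball, on finite partitions $(E_i)\subseteq\sigma(Y)$ and $(E_j')\subseteq\mathcal G$. It then equals $\sum_{i,j}A_{ij}\langle\phi_i,\chi_j\rangle$, where $A_{ij}=\Pr(E_i\cap E'_j)-\Pr E_i\Pr E_j'$. Grothendieck's inequality bounds this sum by
\[
K_G\max_{s_i,s_j'\in\{-1,1\}}\sum_{i,j}A_{ij}s_is_j',
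\]
with a universal constant $K_G<2$ (\cite{Krivine}). Grouping the terms according to the four pairs of signs shows that the maximum is at most $4\alpha$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $\xi_k$ be iid Bernoulli variables with $\Pr\{\xi_k=0\}=\delta^{1/(n+\tau-1)}$, and put $X_k=\max\{\xi_{k-\tau+1},\dots,\xi_k\}$. The variables $X_k$ with $k\le0$ and those with $k\ge\tau$ depend on disjoint sets of the $\xi_j$. One observation involves $\tau$ of the $\xi_j$ and the whole sample involves $n+\tau-1$, which gives both formulas.

(ii) With probability $\delta$ let the process vanish identically. Otherwise let it be iid Bernoulli with mean $b/(1-\delta)$. Then $\pi\{1\}=b$. The past reveals which alternative holds, and $\|\nu_\tau-\pi\|_{TV}$ equals $b$ in the first case and $\delta b/(1-\delta)\le b$ in the second. So $\varphi(\tau)=b$ and $\beta(\tau)=2\delta b$.

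(iii) Let $\tau=2(K^2+1)$ and $\X=\mathbb Z/\tau\mathbb Z$. Divide time into blocks of length $\tau$, with a uniformly random phase. Independently in each block, start at a uniform state. With probability $1/K$ advance by one at each step, so that the block visits all states, and otherwise stay constant. This process is stationary, and $\varphi(\tau)=0$ because the times $0$ and $\tau$ lie in different blocks.

Let $f$ be $0$ on the values of the constant blocks that meet $[n]$, and $1$ elsewhere. There are at most $K^2+1$ such blocks, so $\pi f\ge1/2$. Since $f(X_i)=0$ if $i$ lies in a constant block, $\E f(X_i)\le1/K$. Let $k_*$ be the end of the first nonconstant block contained in the positive integers. Then $\E k_*\le\tau(K+1)$, and the terms of $G$ with $k-\tau\ge k_*$ vanish. Thus $\E\,G\le\tau(K+1)/(n-\tau)=1/(K-1)$.
\end{proof}

The next proof combines linear codes of large dual distance with Fourier analysis, as is done for nonembeddability in \cite{Khot}.

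\begin{proof}[Proof of Theorem \ref{thm:loweralpha}]
(i) Let $l\ge17$ and $\X=\{0,1\}^{2l}\subset\mathbb R^{2l}$. Write $|w|$ for the Hamming weight, so that squared Euclidean distance is Hamming distance. Put
\[
n=l2^l,\qquad\rho=\frac1{25(1+\epsilon)^2},\qquad t^2=5\rho l.
\]
A Euclidean ball of radius $(1+\epsilon)t$ in $\X$ is a Hamming ball of radius $l/5$. It contains at most $2^{2lH(1/10)}\le2^{0.94l}$ points, where $H$ is the binary entropy.

Work modulo $2$. Let $\Gamma$ be a uniform $2l\times l$ matrix, conditioned on the event that $w^\top\Gamma\ne0$ whenever $0<|w|\le l/5$. This event has probability at least $1-2^{-0.06l}\ge1/2$. So for $w\neq0$ the probability that $w^\top\Gamma=0$ is at most $2^{1-l}$, and it is zero if $|w|\le l/5$. Let $Y$ be uniform on $\X$ and independent of $\Gamma$. Let $(Y_k,\Gamma_k)$ be the stationary chain which at each step is redrawn from the law of $(Y,\Gamma)$ with probability $n^{-2}$, and otherwise stays unchanged. Define
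\[
X_k=Y_k+\Gamma_kU_k+\xi_k.
\]
Here the $U_k$ are uniform on $\{0,1\}^l$, the $\xi_k$ have iid Bernoulli coordinates with mean $\rho$, and all of these are independent of each other and of the chain. The process is stationary and exponentially $\varphi$-mixing, and $\pi$ is uniform. The mass within distance $(1+\epsilon)t$ of any $n$ points is at most $n2^{0.94l-2l}\to0$, which is the third assertion.

With probability at least $1-1/n$ there is no redrawing during the sample. At most $2^l$ indices $k$ carry a value $U_k$ that has not occurred before. For any other $k$ let $i<k$ be the first index with $U_i=U_k$. In the absence of redrawing, $\|X_k-X_i\|^2\le|\xi_k|+|\xi_i|$. Hence
\[
\E\,G_t\le\frac1n+\frac{2^l}{n-1}+\Pr\{\mathrm{Bin}(4l,\rho)>5\rho l\}\to0.
\]

Finally let $\mu$ be the conditional law of $X_1$ given $(Y_1,\Gamma_1)$. It is unchanged by further conditioning on $\sigma_0$, so $\alpha(1)\le\sup_A\E|\mu(A)-\pi(A)|$. Expanding $\one A(x)=\sum_wa_w(-1)^{w\cdot x}$ gives
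\[
\mu(A)-\pi(A)=\sum_{w\ne0}a_w(-1)^{w\cdot Y_1}\one\{w^\top\Gamma_1=0\}(1-2\rho)^{|w|}.
\]
The terms are orthogonal, because $Y_1$ is uniform and independent of $\Gamma_1$. Since $\sum_{w\ne0}a_w^2\le1/4$,
\[
\alpha(1)^2\le\tfrac14\,2^{1-l}(1-2\rho)^{2l/5}\le2^{-l}e^{-4\rho l/5}.
\]
As $q'=1/2+\rho/2$, we conclude that
\[
n^{q'}\alpha(1)\le l^{q'}\exp\Big(-\rho l\Big(\frac25-\frac{\ln2}2\Big)\Big)\to0.
\]

(ii) For every prime $r\equiv1\pmod4$ there are arbitrarily large connected $(r+1)$-regular graphs whose adjacency eigenvalues, apart from the simple eigenvalue $r+1$, have modulus at most $2\sqrt r$ (\cite{LPS}). Choose $r$ with $2/\sqrt r\le\gamma$, and consider the stationary simple random walk on such a graph, with transition operator $P$. By the Markov property,
\[
\alpha(\tau)\le\sup_A\big\|P^\tau(\one A-\pi(A))\big\|_{L_2(\pi)}\le\gamma^\tau.
\]
Let $h=\lceil n/\gamma\rceil$ and use the metric $\min\{1,\mathrm{dist}/h\}$, where $\mathrm{dist}$ is the graph distance. The sample has diameter at most $n/h\le\gamma$. At most $n(r+1)^h$ vertices are at distance less than $1$ from it, and their mass is at most $\gamma$ once the graph is large enough.
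\end{proof}

\end{document}
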